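\documentclass[aps,amsmath,amssymb,pre,onecolumn]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{Detrending Moving Average Algorithm:\\ Scaling Exponents at and beyond the Upper Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carbone and Kiyono conjectured that the centered Detrending Moving Average (DMA) of even order $m$ detects scaling exponents $\alpha$ only up to $m+2$. We show that this number limits the slope of the DMA curve, but not the exponents that the curve determines. For every signal with stationary increments of order $m+2$, we prove a sharp bound on the slope of the ensemble-averaged curve between any two windows. For power-law spectra with a remote low-frequency cutoff, we prove that $L$ extrapolation steps on the averaged curve move the limit to exactly $m+2+L$; the case $L=0$ is the conjecture. Finally, we consider one record of an integrated linear process with a power-law spectrum, finite fourth moments and a polynomial trend of any degree. Its DMA curve of any fixed order, even $m=0$, at windows proportional to the record length, yields a consistent estimator of every $\alpha>0$. For $\alpha>1/2$, and with a step tuned to the smoothness of the spectrum, the estimator converges at the rate known to be minimax for fully observed stationary Gaussian series.
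\end{abstract}

\maketitle

\section{Introduction}

Records from climatology, physiology and finance often combine power-law correlations with slow trends. The detrended fluctuation analysis (DFA)~\cite{Peng} and the detrending moving average (DMA)~\cite{Alessio,Arianos} subtract a local polynomial and measure the remaining fluctuation as a function of the window size. The scaling exponent $\alpha$ is then read from the slope of a log-log plot. Since neither $\alpha$ nor the trend is known beforehand, one needs to know what an analysis of a given order can detect.

Following the frequency response approach of Ref.~\cite{Kiyono}, Carbone and Kiyono~\cite{CK} studied this question for the centered DMA of even order $m$ (DMA$_m$). They showed that it removes trends of degree $m$ from the series before integration. In a continuous time approximation they found that the slope saturates at $2$, $4$ and $6$ for $m=0$, $2$ and $4$, and they conjectured the upper limit $m+2$ in general.

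Exact discrete frequency responses were later calculated by Kiyono and Tsujimoto~\cite{KT}. H\"oll, Kiyono and Kantz~\cite{HKK} expressed the mean DFA and DMA variances through the autocovariance, and L{\o}vsletten~\cite{Lov} proved the scaling of the mean DFA variance for $\alpha\in(0,1)\cup(1,2)$. Crossovers caused by unremoved trends were described in Ref.~\cite{Shao}. In this literature, as in wavelet estimation~\cite{RT}, a larger exponent or a trend of higher degree calls for a filter of higher order. We know of no earlier result that recovers exponents above $m+2$ from the DMA$_m$ curve.

The aim of this work is to establish the upper limit in a sharp form and then to pass it, without any continuous time approximation. Theorem~\ref{t1} bounds the slope of the averaged curve at every finite scale, for all signals with stationary increments of order $m+2$. Theorem~\ref{t2} proves the conjecture for power-law spectra with a low-frequency cutoff, and shows that each extrapolation step on the averaged curve raises the limit by one. Theorem~\ref{t3} treats a single record of an integrated linear process with a power-law spectrum and finite fourth moments. It removes both the limit on $\alpha$ and the limit on the degree of the trend, by using the roughness of the curve at large windows in place of its slope.

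Several tools are borrowed. The closed form of the transfer function of least-squares smoothing is due to Greville~\cite{Greville}, as is the fact that it is below one at nonzero frequencies; see Sec.~4.6 of Ref.~\cite{DK}. The comparison of successive arches of an oscillating solution goes back to Sturm and Makai~\cite{Makai}. The extrapolation is Richardson's~\cite{Rich}, and extrapolation has been used for Hurst estimation in another setting~\cite{CDM}. Measuring roughness by quadratic variations of high-order differences is the method of Istas and Lang~\cite{IL}; we apply it to the DMA curve instead of the signal.

Section~II recalls the algorithm and states the results. Section~III derives them, and Section~IV summarizes. The calculations with special functions and two kernel estimates are in the Appendixes.

\section{Detrending Moving Average algorithm}

Let $y(1),\dots,y(N)$ be the integrated series. Throughout, $m\ge0$ is even, $r=m/2+1$, and the window size is $n=2h+1\ge m+3$. The moving average polynomial $\tilde y_h(t)$ is the central value of the least-squares polynomial of degree $m$ fitted on $[t-h,t+h]$. Thus
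\begin{equation}
\tilde y_h(t)=\sum_{|k|\le h}w_h(k)\,y(t+k),\qquad \cR_hy(t)=y(t)-\tilde y_h(t),
\end{equation}
where $w_h$ is the unique polynomial of degree at most $m$ such that $\sum_{|k|\le h} w_h(k)P(k)=P(0)$ for all polynomials $P$ of degree at most $m$. Since $w_h$ is even, this identity also holds in degree $m+1$. As in Ref.~\cite{CK}, the DMA variance is
\begin{equation}\label{var}
\sigma^2(n)=\frac{S(h)}{N-n+1},\qquad S(h)=\sum_{t=h+1}^{N-h}\big[\cR_hy(t)\big]^2 .
\end{equation}
We write $\langle\cdot\rangle$ for the expectation, $\Delta y(t)=y(t+1)-y(t)$, and
\begin{equation}
\Pi_l(n)=(n^2-1^2)(n^2-3^2)\cdots\big(n^2-(2l-1)^2\big).
\end{equation}
A \emph{power-law spectrum} with exponent $\alpha>0$ is an even function $g\ge0$ on $[-\pi,\pi]$ such that
\begin{equation}\label{spec}
g(\omega)=c_0|\omega|^{-2\alpha-1}\big[1+O(|\omega|^\rho)\big],\qquad 0<|\omega|\le\pi,
\end{equation}
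for some $c_0>0$ and $0<\rho\le2$. It refers to $y$, so the series before integration has a $1/f^{2\alpha-1}$ spectrum.

\subsection{Upper limit of the slope}

\begin{theorem}\label{t1}
Suppose that $\Delta^{m+2}y$ is wide-sense stationary. For all odd windows $n'>n\ge m+3$,
\begin{equation}\label{ceiling}
\frac{\langle\sigma^2(n')\rangle}{\Pi_r(n')^2}\le\frac{\langle\sigma^2(n)\rangle}{\Pi_r(n)^2}.
\end{equation}
Equality holds if and only if $y$ is almost surely a polynomial of degree at most $m+2$.
\end{theorem}

No power law is assumed here. If $\langle\sigma^2\rangle^{1/2}$ is plotted against the corrected scale $\Pi_r(n)^{1/(m+2)}$, which is asymptotic to $n$, then no log-log slope exceeds $m+2$. The correction is needed: against $n$ itself, the slope of DMA$_2$ between $n=5$ and $n=7$ can be $\log5/\log1.4\approx4.78$. For $m=0$, the equality case corresponds to the trend term proportional to $(n^2-1)^2$ found in Ref.~\cite{Shao}.

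\subsection{Detectable scaling exponents beyond the upper limit}

In Ref.~\cite{CK}, the variance is a sum over harmonics whose lowest frequency is of order $1/N$. We first treat this setting, with a general cutoff $\omega_0>0$.

\begin{theorem}\label{t2}
Let $y$ be stationary, with spectral density $g$ as in Eq.~(\ref{spec}) for $|\omega|\ge\omega_0$ and zero otherwise. Define
\begin{equation}\label{rich}
F_0(n)=\frac{\langle\sigma^2(n)\rangle}{\Pi_r(n)^2},\qquad F_{L+1}(n)=F_L(3n)-9^LF_L(n).
\end{equation}
For every $\alpha>0$ and every integer $L\ge0$, as $n\to\infty$ and $n\omega_0\to0$,
\begin{equation}\label{limit}
m+2+\log_9\frac{F_L(3n)}{F_L(n)}\;\longrightarrow\;\min(\alpha,\,m+2+L).
\end{equation}
\end{theorem}

For $L=0$, the left side differs by $o(1)$ from the usual slope between the windows $n$ and $3n$. This case is the conjecture of Ref.~\cite{CK}.

We turn to a single record. Let $q\ge m+1$ be an integer with $\alpha<q+1$. We say that $y$ is \emph{of class $q$} if
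\begin{equation}\label{model}
\Delta^{q+1}y(t)=\sum_{j\in\mathbb Z}\beta_j\,\varepsilon_{t-j}
\end{equation}
and this process has spectral density $|2\sin(\omega/2)|^{2q+2}g(\omega)$, with $g$ as in Eq.~(\ref{spec}). The $\beta_j$ are real. The $\varepsilon_t$ are independent and identically distributed, with mean zero, variance one and finite fourth moment. Class $q$ implies class $q+1$. Nothing is assumed about the initial values. Hence $y$ may contain any polynomial of degree at most $q$, with coefficients that may be random and may depend on $N$.

Fix $0<u_1<u_2<1/2$, and let $J$ be the set of integers in $[u_1N,u_2N]$. With $K=2q+2$ and $\Delta_\ell S(h)=S(h+\ell)-S(h)$, put
\begin{equation}\label{est}
V(\ell)=\sum_{h\in J}\big[\Delta_\ell^KS(h)\big]^2,\qquad
\hat\alpha=\frac12\log_2\frac{V(2\ell)}{V(\ell)}-1 .
\end{equation}
This estimator uses the data only through the curve $\sigma^2(n)$. We write $X=O_P(Y)$ when $X/Y$ is bounded in probability, also if $Y$ is random.

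\begin{theorem}\label{t3}
Let $\ell\to\infty$ and $\ell/N\to0$. Let $\kappa=1/2$ if $\alpha>1/2$, and let $\kappa$ be any number in $(0,\alpha)$ otherwise.

(i) If $y$ is of class $q$, then
\begin{equation}\label{rate}
\hat\alpha-\alpha=O_P\big((\ell/N)^\kappa+\ell^{-\rho}\big).
\end{equation}

(ii) Let $y$ be the sum of a sequence of class $\max(m+1,\lfloor\alpha\rfloor)$ and a deterministic polynomial of any degree, neither depending on $N$. Then Eq.~(\ref{rate}) holds when $q$ is replaced by
\begin{equation}
\hat q=m+1+\left\lceil\frac{\log\big(1+\max_{h\in J}S(h)\big)}{\log N}\right\rceil .
\end{equation}
\end{theorem}

By (ii), no prior bound on the exponent or on the degree of the trend is needed. For $\alpha>1/2$ and $\ell\asymp N^{1/(2\rho+1)}$, the error is $O_P(N^{-\rho/(2\rho+1)})$. Giraitis, Robinson and Samarov~\cite{GRS} proved that this is the minimax rate for stationary Gaussian series with spectral smoothness $\rho$ at the origin, among all estimators that see the whole record.

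\section{Analytical derivation of the scaling performances}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $N$, $\ell$, the window, the frequencies or the trend coefficients.

\subsection{Frequency Response}

For $e_\omega(t)=e^{i\omega t}$ we have $\cR_he_\omega=R_h(\omega)e_\omega$, where
\[
R_h=1-H_h,\qquad H_h(\omega)=\sum_{|k|\le h}w_h(k)e^{ik\omega}.
\]
Put $z=\sin^2(\omega/2)$, $d=h-r$ and $\cF_\mu(z)={}_2F_1(-d,d+\mu+1;\mu+\frac12;z)$. Greville's formula, derived in Appendix~\ref{appA} in the form we need, is
\begin{equation}\label{resp}
R_h(\omega)=c_r\,\Pi_r(n)\,z^r\varphi_n(z),\qquad
\varphi_n(z)=\frac r{z^r}\int_0^z x^{r-1}\cF_{2r}(x)\,dx,
\end{equation}
where $c_r>0$ depends only on $r$. With $(a)_j$ the rising factorial, $(-d)_j(d+2r+1)_j=(-1/4)^j\,\Pi_{r+j}(n)/\Pi_r(n)$. Therefore
\begin{equation}\label{series}
\varphi_n(z)=\sum_{j\ge0}\frac r{r+j}\,\frac{\Pi_{r+j}(n)}{\Pi_r(n)}\,\frac{(-z/4)^j}{(2r+\frac12)_j\,j!}.
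\end{equation}
The sum terminates, and $0\le\Pi_{r+j}(n)/\Pi_r(n)\le n^{2j}$.

We also need to know how the response varies with the window. It is convenient to admit small complex frequencies, in the set
\[
\Omega=[-\pi,\pi]\cup\{\omega\in\mathbb C:|\omega|\le2/N\}.
\]
For an integer step $1\le\ell\le N$, put
\begin{equation}
\delta=\ell/N,\qquad\lambda=1+N|\omega|,\qquad\tau=\min(1,\delta\lambda),
\end{equation}
so that $\tau/\lambda\le\delta\le\tau$. Appendix~\ref{appC} shows that $\sum_k|w_h(k)|\le C$ for all $h$. It also shows that, for each fixed $j\ge0$ and large $N$,
\begin{equation}\label{Hbound}
|\Delta_\ell^jH_h(\omega)|\le C\tau^j/\lambda\qquad(\omega\in\Omega,\quad u_1N\le h\le h+j\ell\le N/2).
\end{equation}
The operator $\Delta_\ell$ always acts on $h$.

\subsection{Detrending Power Degree}\label{power}

Multiplication by $z$ corresponds to $-\nabla^2/4$, where $\nabla^2$ is the central second difference. By Eqs.~(\ref{resp}) and (\ref{series}),
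\begin{equation}\label{oper}
\cR_h=(-1)^r\sum_{l\ge r}c'_l\,\Pi_l(n)\,\nabla^{2l},
\end{equation}
with $c'_l>0$ independent of $n$. If $P$ has degree at most $q$, then $\cR_hP(t)$ is a polynomial in $(h,t)$ of total degree at most $q$. The curve $S(h)$ of $P$ is then a polynomial of degree at most $2q+1$. So $\Delta_\ell^K$ annihilates the curve of a pure trend, even if DMA$_m$ does not remove that trend.

The first and last residuals in Eq.~(\ref{var}) will play a special role:
\begin{equation}
a_h[y]=\cR_hy(h+1),\qquad b_h[y]=\cR_hy(N-h).
\end{equation}
For $j\ge m+2$, the polynomial $a_h[t^j]$ has degree exactly $j$ in $h$, because the terms of Eq.~(\ref{oper}) all contribute to its leading coefficient with the same sign. For $\pi_j(t)=(t/N)^j$, it follows that $a_h[\pi_j]$ is a fixed nonzero multiple of $(h/N)^j$, up to $O(1/N)$. Write $\|\cdot\|_J$ for the root mean square over $h\in J$. Linear independence of the monomials on $[u_1,u_2]$ gives, for large $N$,
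\begin{equation}\label{inj}
\|a[P]\|_J\ge c\sum_{j=m+2}^q|p_j|\qquad\text{for}\quad P=\sum_{j=m+2}^qp_j\pi_j .
\end{equation}

\subsection{Finite scale range behavior}

Here we prove Theorem~\ref{t1}. Let $\nu$ be the measure on $[-\pi,\pi]$ whose Fourier coefficients are the second moments of $\Delta^{m+2}y$. Since $z^r$ is the response of $(-\nabla^2/4)^r$, Eq.~(\ref{resp}) gives
\begin{equation}\label{mean}
\frac{\langle\sigma^2(n)\rangle}{\Pi_r(n)^2}=\frac{c_r^2}{16^r}\int\varphi_n(z)^2\,d\nu(\omega).
\end{equation}
Passing from $n$ to $n+2$ replaces $d$ by $d+1$. For $j\ge1$,
\[
(-d)_j(d+2r+1)_j-(-d-1)_j(d+2r+2)_j=j(n+1)(-d)_{j-1}(d+2r+2)_{j-1}.
\]
Subtracting the two series term by term, we obtain
\begin{equation}\label{diff}
\varphi_n(z)-\varphi_{n+2}(z)=\frac{2r(n+1)}{(4r+1)\,z^r}\int_0^zx^r\cF_{2r+1}(x)\,dx .
\end{equation}
Appendix~\ref{appB} proves that the integrals in Eqs.~(\ref{resp}) and (\ref{diff}) are positive for $0<z\le1$. Hence
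\[
0<\varphi_{n+2}(z)<\varphi_n(z)\quad(0<z\le1),\qquad\varphi_n(0)=1 .
\]
With Eq.~(\ref{mean}), this proves Eq.~(\ref{ceiling}). Equality holds exactly when $\nu$ is concentrated at $\omega=0$, that is, when $\Delta^{m+2}y(t)$ is almost surely constant in $t$. \hfill$\square$

\subsection{Asymptotic Scaling Behavior}

Here we prove Theorem~\ref{t2}. Put $s=2\alpha-4r>-4r$ and $x=n\omega/2$. Then
\begin{equation}\label{FL}
F_L(n)=2c_r^2\int_{\omega_0}^\pi\chi_{L,n}(z)\,z^{2r}g(\omega)\,d\omega,\qquad
z^{2r}g(\omega)=\frac{c_0}{16^r}\,\omega^{-s-1}\big[1+O(\omega^\rho)\big],
\end{equation}
where $\chi_{0,n}=\varphi_n^2$ and $\chi_{L+1,n}=\chi_{L,3n}-9^L\chi_{L,n}$.

By Eq.~(\ref{series}), the coefficient of $z^j$ in $\varphi_n^2$ is a polynomial in $n^2$ of degree exactly $j$, of modulus at most $n^{2j}/j!$. The $L$ steps of the recursion multiply $n^{2k}$ by $\prod_{l=0}^{L-1}(9^k-9^l)$, which vanishes exactly for $k<L$. Thus, for a constant $B_L\ne0$,
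\begin{equation}\label{small}
\chi_{L,n}(z)=B_L\,(n^2z)^L\big[1+O(n^2z)\big]\qquad(n^2z\le1).
\end{equation}
Since $R_h$ is bounded, also $|\chi_{L,n}|\le C(n^2z)^{-2r}$. Together these give
\begin{equation}\label{dom}
|\chi_{L,n}(z)|\le C\min(x^{2L},x^{-4r}).
\end{equation}

\emph{The case $s\ge2L$.} Split the integrals for both $F_L(n)$ and $F_L(3n)$ at $\omega=2\epsilon/n$, with $\epsilon$ small. By Eq.~(\ref{dom}), the upper parts are $O(n^s)$ for fixed $\epsilon$. By Eq.~(\ref{small}), the lower parts have ratio $9^L[1+O(\epsilon^2)]$ and modulus at least
\[
c\,n^s\int_{n\omega_0/2}^\epsilon x^{2L-s-1}dx .
\]
The last integral diverges as $n\omega_0\to0$. Since $\epsilon$ is arbitrary, $F_L(3n)/F_L(n)\to9^L$, as claimed.

\emph{The case $s<2L$.} For fixed $x$, Eq.~(\ref{series}) converges to
\[
\varphi(x)=\sum_{j\ge0}\frac r{r+j}\frac{(-x^2/4)^j}{(2r+\frac12)_j\,j!}=\big\langle\cos(x\,\Xi\sqrt U)\big\rangle .
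\]
Here $\Xi$ and $U$ are independent, with densities proportional to $(1-\xi^2)^{2r-1}$ on $[-1,1]$ and to $u^{r-1}$ on $[0,1]$. Indeed, $\langle\Xi^{2j}\rangle=(\frac12)_j/(2r+\frac12)_j$ and $\langle U^j\rangle=r/(r+j)$. Put $\chi_0=\varphi^2$ and $\chi_{L+1}(x)=\chi_L(3x)-9^L\chi_L(x)$. By Eq.~(\ref{dom}) and dominated convergence, $n^{-s}F_L(n)$ tends to a positive multiple of
\[
I_L(s)=\int_0^\infty\chi_L(x)\,x^{-s-1}dx,
\]
which is analytic for $-4r<\operatorname{Re}s<2L$. If $I_L(s)\ne0$, then $F_L(3n)/F_L(n)\to3^s$, which is Eq.~(\ref{limit}).

It remains to exclude real zeros. For $-4r<s<0$, rescaling gives $I_L(s)=I_0(s)\prod_{l=0}^{L-1}(3^s-9^l)$, and $I_0(s)>0$. For the other values, note that $\chi_0$ is the characteristic function of the sum $X$ of two independent copies of $\Xi\sqrt U$. This variable is bounded, and it has a bounded density because $\chi_0$ is integrable. For $-1<s<0$ and $X\neq0$,
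\[
\int_0^\infty\cos(xX)\,x^{-s-1}dx=\Gamma(-s)\cos(\pi s/2)\,|X|^s,
\]
and the truncated integrals are bounded by a constant times $|X|^s$. Taking expectations and using the reflection formula, we find
\begin{equation}
I_L(s)=-\frac{\pi\,\langle|X|^s\rangle}{2\,\Gamma(1+s)}\;\frac{\prod_{l=0}^{L-1}(3^s-9^l)}{\sin(\pi s/2)} .
\end{equation}
The simple zeros of the sine at $s=0,2,\dots,2L-2$ cancel the real zeros of the product, which are also simple. The identity therefore extends analytically to $-1<\operatorname{Re}s<2L$, and its right side has no real zero there. \hfill$\square$

\subsection{Scaling exponent from a single record}

Here we prove Theorem~\ref{t3}. When $h$ grows by one, the terms $a_h^2$ and $b_h^2$ leave the sum $S(h)$. We show that they produce the roughest part of the curve, and that their random amplitude cancels in the ratio (\ref{est}). Fix $\gamma$ with $\kappa<\gamma<\min(\alpha,1)$, and write $\|X\|_k=\langle|X|^k\rangle^{1/k}$.

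\emph{Step 1: spectral representation.} Write Eq.~(\ref{model}) as $\int e^{i\omega t}(e^{i\omega}-1)^{q+1}G(\omega)\,d\hat\varepsilon(\omega)$. Here $|G|^2=g$, and $\hat\varepsilon$ is the random spectral measure of the innovations, normalized by $\langle|d\hat\varepsilon|^2\rangle=d\omega$. Define
\[
y_0=\int_{-\pi}^\pi f_\omega\,G(\omega)\,d\hat\varepsilon(\omega),\qquad
f_\omega=e_\omega-\mathbf 1_{\{N|\omega|\le1\}}\sum_{k=0}^q\frac{(iN\omega)^k}{k!}\,\pi_k .
\]
The integral exists because $\alpha<q+1$, and $P=y-y_0$ is a random polynomial of degree at most $q$. Terms of degree at most $m+1$ do not affect $S$, so we discard them and write
\[
y=y_0+\sum_{j=m+2}^qp_j\pi_j,\qquad A=N^\alpha+\sum_j|p_j| .
\]

Let $\Lambda$ be a real linear form and $\mathcal B$ a real symmetric bilinear form in finitely many values of a sequence. Then
\begin{gather}
\|\Lambda(y_0)\|_4^2\le C\int|\Lambda(f_\omega)|^2g\,d\omega,\qquad
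\langle\mathcal B(y_0,y_0)\rangle=\int\mathcal B(f_\omega,f_{-\omega})\,g\,d\omega,\nonumber\\
\operatorname{Var}\mathcal B(y_0,y_0)\le C\iint|\mathcal B(f_\omega,f_{\omega'})|^2g(\omega)g(\omega')\,d\omega\,d\omega'.\label{mom}
\end{gather}
These follow from Parseval's identity and the elementary bounds $\|\sum x_j\varepsilon_j\|_4^2\le C\sum x_j^2$ and $\operatorname{Var}\sum x_{jk}\varepsilon_j\varepsilon_k\le C\sum x_{jk}^2$.

It is enough to test such forms on exponentials. Suppose that $|\Lambda(e_\omega)|\le\tau^j$ on $\Omega$. The entire function $\Lambda(e_\omega)=\sum_k(iN\omega)^k\Lambda(\pi_k)/k!$ is then at most $(3\delta)^j$ in modulus on the disc $N|\omega|\le2$. Cauchy's inequalities give, for $k\le q$ and real $\omega$,
\begin{equation}\label{cauchy}
|\Lambda(\pi_k)|\le C\delta^j,\qquad|\Lambda(f_\omega)|\le C\tau^j\min(1,N|\omega|)^{q+1}.
\end{equation}
Hence $\|\Lambda(y_0)\|_4\le CM_j$, where $M_j^2=\int\tau^{2j}\min(1,N|\omega|)^{2q+2}g\,d\omega$. For bilinear forms the same argument applies in each variable. We have
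\begin{equation}\label{M}
M_0\le CN^\alpha,\qquad M_1\le CN^\alpha\delta^\gamma,\qquad M_{K-2}\le C\ell^\alpha .
\end{equation}
The first two bounds follow by rescaling $\omega$ by $N$, using $\tau\le(\delta\lambda)^\gamma$ and $\gamma<\alpha<q+1$. For the third, note that $K-2=2q>\alpha$. The range $N|\omega|\le1$ contributes at most $CN^{2\alpha}\delta^{2K-4}\le C\ell^{2\alpha}$ to $M_{K-2}^2$. On the remaining range, use $\tau\le\min(1,2\ell|\omega|)$ and rescale $\omega$ by $\ell$.

\emph{Step 2: the rough part of the curve.} Define a filter and its outputs at the two ends by
\begin{gather*}
\psi(\omega)=\sum_k\psi_ke^{ik\omega}=(e^{i\ell\omega}-1)^{K-1}\sum_{k=0}^{\ell-1}e^{ik\omega},\\
Z_h=\sum_k\psi_k\,y(h+1+k),\qquad Z'_h=\sum_k\psi_k\,y(N-h-k).
\end{gather*}
The filter annihilates polynomials of degree at most $q$. So $Z$ and $Z'$ are each stationary, with spectral density $|\psi|^2g$. By Eq.~(\ref{spec}), and since $\rho\le2$ and $K>\alpha+1$, their variance is
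\begin{equation}\label{v}
v(\ell)=\int_{-\pi}^\pi\frac{|2\sin(\ell\omega/2)|^{2K}}{|2\sin(\omega/2)|^2}\,g\,d\omega
=c_0\,\ell^{2\alpha+2}\left[\int_{\mathbb R}\frac{|2\sin(x/2)|^{2K}}{|x|^{2\alpha+3}}\,dx+O(\ell^{-\rho})\right].
\end{equation}
In particular, $v=v(\ell)\asymp\ell^{2\alpha+2}$ for all $\ell\ge1$.

Define the symmetric bilinear form $E_h$ by
\begin{equation}\label{split}
\Delta_\ell^KS(h)=-2a_hZ_h-2b_hZ'_h+E_h(y,y).
\end{equation}
The main estimate, proved in Appendix~\ref{appC}, is
\begin{equation}\label{Ebound}
|E_h(e_\omega,e_{\omega'})|\le C\ell\,\tau'\tau^{K-2}\qquad(h\in J;\ \omega,\omega'\in\Omega;\ |\omega'|\le|\omega|),
\end{equation}
where $\tau'$ is the value of $\tau$ at $\omega'$. By symmetry, the bound $C\ell(\tau'\tau^{K-2}+\tau\tau'^{K-2})$ holds on all of $\Omega\times\Omega$. Apply Eqs.~(\ref{mom}) and (\ref{cauchy}), with the Cauchy--Schwarz inequality for the mean. This gives
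\[
\|E_h(y_0,y_0)\|_2\le C\ell M_1M_{K-2},\qquad\|E_h(\pi_j,y_0)\|_2\le C\ell\delta M_{K-2}.
\]
Moreover $E_h(P,P)=0$ by Sec.~\ref{power}. Expanding $E_h(y,y)$ and using Eq.~(\ref{M}) and $|p_j|\le A$, we get
\begin{equation}\label{Esum}
\sum_{h\in J}E_h(y,y)^2=O_P\big(NA^2v\,\delta^{2\gamma}\big).
\end{equation}

\emph{Step 3: averaging over the windows.} Let $\xi_h$ be any one of $Z_h^2/v-1$, $Z_h'^2/v-1$ and $Z_hZ'_h/v$, and let $I\subset J$ be an interval. From $|\psi|\le C\ell\min(1,\ell|\omega|)^{K-1}$ we get $|\psi|^2g\le C\ell v$. Then Eq.~(\ref{mom}) gives
\[
\operatorname{Var}\sum_{h\in I}\xi_h\le\frac C{v^2}\iint\Big|\sum_{h\in I}e^{i(\omega\pm\omega')h}\Big|^2(|\psi|^2g)(\omega)\,(|\psi|^2g)(\omega')\,d\omega\,d\omega'\le C\ell|I|,
\]
with the minus sign for the third choice of $\xi_h$. The first two choices have mean zero. For the third, $\langle Z_hZ'_h\rangle=\int e^{i\omega(2h+1-N)}\psi^2g\,d\omega$, so Bessel's inequality gives $\sum_h\langle\xi_h\rangle^2\le C\ell$. Since also $\|\xi_h\|_2\le C$, in all three cases
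\begin{equation}\label{xi}
\Big\|\sum_{h\in I}\xi_h\Big\|_2\le C\min\big(\sqrt{\ell|I|},\,|I|\big)\le C\ell^\kappa|I|^{1-\kappa}.
\end{equation}

The weights in Eq.~(\ref{split}) depend on the same noise as $\xi_h$, but they vary slowly. Equation~(\ref{Hbound}), used with the step $|h-h'|$, gives $|a_h[e_\omega]|\le C$ and $|a_h[e_\omega]-a_{h'}[e_\omega]|\le C\tau$, and likewise for $b$. Let $W_h$ be a product of two factors taken from $N^{-\alpha}a_h[y_0]$, $N^{-\alpha}b_h[y_0]$, $a_h[\pi_j]$ and $b_h[\pi_j]$. By Step~1 and H\"older's inequality,
\[
\|W_h\|_2\le C,\qquad\|W_h-W_{h'}\|_2\le C\big(|h-h'|/N\big)^\gamma .
\]
Bisect $J$ repeatedly until single points remain. Generation $k$ has at most $2^k$ intervals, of length at most $CN2^{-k}$. Let $W_I$ be the value of $W$ at the left end of $I$, and let $I^*$ be the parent of $I$. Then
\[
\sum_{h\in J}W_h\xi_h=W_J\sum_{h\in J}\xi_h+\sum_{I\ne J}(W_I-W_{I^*})\sum_{h\in I}\xi_h .
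\]
By the Cauchy--Schwarz inequality, Eq.~(\ref{xi}) and $\gamma>\kappa$,
\[
\Big\|\sum_{h\in J}W_h\xi_h\Big\|_1\le C\sum_{k\ge0}2^k\,2^{-k\gamma}\,\ell^\kappa(N2^{-k})^{1-\kappa}\le CN\delta^\kappa .
\]
Each of $a_h^2$, $b_h^2$ and $a_hb_h$ is a combination of finitely many such $W_h$, with coefficients independent of $h$ and bounded by $CA^2$. Put $T=\sum_{h\in J}(a_h^2+b_h^2)$. It follows that $T=O_P(NA^2)$ and
\[
\sum_{h\in J}(a_hZ_h+b_hZ'_h)^2=v\,\big[T+O_P(NA^2\delta^\kappa)\big].
\]
With Eqs.~(\ref{split}) and (\ref{Esum}), and Cauchy--Schwarz for the cross term,
\begin{equation}\label{V}
V(\ell)=4v(\ell)\big[T+O_P(NA^2\delta^\kappa)\big].
\end{equation}

\emph{Step 4: the amplitude is not small.} We show that $A=O_P(\|a[y]\|_J)$, which implies $NA^2=O_P(T)$. In this step only, take $\ell=\lceil\epsilon N\rceil$ with a small fixed $\epsilon$. Let $J'$ be the set of $h\in J$ with $h+K\ell\in J$, so that $|J'|\ge|J|/2$. Since $a_h[P]$ is a polynomial of degree at most $q$, for $h\in J'$ we have
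\[
\sum_k\psi_k\,a_{h+k}[y]=Z_h-\Lambda_h(y_0),\qquad\Lambda_h(y)=\sum_k\psi_k\,\tilde y_{h+k}(h+k+1).
\]
The quantity $\Lambda_h(e_\omega)$ is a sum of $\ell$ values of $\Delta_\ell^{K-1}\big[H_h(\omega)e^{i\omega(h+1)}\big]$. By Eq.~(\ref{Hbound}) and the Leibniz rule,
\[
|\Lambda_h(e_\omega)|\le C\ell\,\tau^{K-1}/\lambda\le C\ell\delta\,\tau^{K-2}.
\]
Step~1 then gives $\langle\Lambda_h(y_0)^2\rangle\le C\epsilon^2v$. By Markov's inequality and the first bound in Eq.~(\ref{xi}), with probability at least $1-C\epsilon$,
\[
\sum_{h\in J'}Z_h^2\ge\tfrac12|J'|v,\qquad\sum_{h\in J'}\Lambda_h(y_0)^2\le\tfrac18|J'|v .
\]
On this event $\sum_{h\in J'}(\sum_k\psi_ka_{h+k})^2\ge|J'|v/8$. Since $\sum_k|\psi_k|\le2^K\ell$, Young's inequality gives $\|a[y]\|_J\ge c(\epsilon N)^\alpha$. The constants do not depend on $\epsilon$, so
\begin{equation}\label{low}
N^\alpha=O_P\big(\|a[y]\|_J\big).
\end{equation}
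By Eq.~(\ref{inj}), $\sum_j|p_j|\le C(\|a[y]\|_J+\|a[y_0]\|_J)$, and $\|a[y_0]\|_J=O_P(N^\alpha)$. This proves the claim.

\emph{Step 5: conclusion.} The quantity $T$ does not depend on $\ell$. Equation~(\ref{V}) and Step~4 therefore give, for any $1\le\ell=o(N)$,
\begin{equation}\label{ratio}
\frac{V(2\ell)}{V(\ell)}=\frac{v(2\ell)}{v(\ell)}\big[1+O_P(\delta^\kappa)\big].
\end{equation}
Part (i) follows from Eq.~(\ref{v}).

For (ii), write $y=y_1+P_1$, where $y_1$ is of class $q_1=\max(m+1,\lfloor\alpha\rfloor)$ and $P_1$ is the fixed polynomial. Then $y$ is of class $q$ for every $q\ge q_0=\max(q_1,\deg P_1)$. The ergodic theorem for $\Delta^{q_1+1}y_1$ gives $y_1(t)=o(t^{q_1+1})$ almost surely. Hence $\max_JS=o(N^{2q_0+3})$, and eventually $\hat q\le m+2q_0+4$.

In the other direction, $\max_JS\ge\|a[y]\|_J^2$. By Eq.~(\ref{low}), this exceeds $N^\alpha$ with probability tending to one. If $\deg P_1>q_1$, then Eq.~(\ref{inj}) and the growth bound on $y_1$ also give $\|a[y]\|_J^2\ge N^{\deg P_1}$ eventually. Thus, with probability tending to one, $\hat q$ lies in a fixed finite set of integers $q\ge q_0$. Part (i) applies to each of them. \hfill$\square$

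Equation~(\ref{ratio}) also gives a parametric rate. Suppose that $y$ is of class $q$ and is fractionally integrated white noise plus a trend, so that $g\propto|\sin(\omega/2)|^{-2\alpha-1}$. A beta integral gives $v(2)/v(1)=4^K(\frac12)_K/(K-\alpha-\frac12)_K$, which has a positive derivative in $\alpha$. Inverting this function at $V(2)/V(1)$ estimates any $\alpha\in(1/2,q+1)$ with error $O_P(N^{-1/2})$.

\section{Conclusion}

For the centered DMA of every even order $m$, the following facts have been proved.
\begin{itemize}
\item For signals with stationary increments of order $m+2$, the slope of the averaged curve against the corrected scale is at most $m+2$ between any two windows. Only polynomials attain the bound.
\item For power-law spectra with a remote cutoff, the slope of the averaged curve tends to $\min(\alpha,m+2)$, as conjectured in Ref.~\cite{CK}. After $L$ extrapolation steps the limit is $\min(\alpha,m+2+L)$.
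\item For integrated linear processes with a power-law spectrum and finite fourth moments, the curve of one record gives a consistent estimator of every $\alpha>0$, under a polynomial trend of any degree.
\end{itemize}
The first two results concern ensemble averages. The third uses windows proportional to $N$ and relies on the summation range in Eq.~(\ref{var}). It is asymptotic, and we have not studied its accuracy for short records. For $\alpha\le1/2$, the rate proved here is slower than that of Ref.~\cite{GRS}.

\appendix

\section{Derivation of Eq.~(\ref{resp})}\label{appA}

We use three standard facts about the Gegenbauer polynomial $C^\mu_{2d+1}$; see Secs.~4.7 and 4.9 of Ref.~\cite{Szego}. The first two are
\begin{align}
C^\mu_{2d+1}(\cos\theta)&=\sum_{j=0}^{2d+1}\frac{(\mu)_j(\mu)_{2d+1-j}}{j!\,(2d+1-j)!}\,e^{i(2j-2d-1)\theta},\label{G1}\\
C^\mu_{2d+1}(\cos\theta)&=C^\mu_{2d+1}(1)\,\cos\theta\;\cF_\mu(\sin^2\theta).\label{G2}
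\end{align}
The third is that $Y_\mu(\theta)=\sin^\mu\theta\;C^\mu_{2d+1}(\cos\theta)$ satisfies
\begin{equation}\label{G3}
Y_\mu''+QY_\mu=0,\qquad Q(\theta)=(2d+1+\mu)^2-\frac{\mu(\mu-1)}{\sin^2\theta}.
\end{equation}

Take $\mu=2r=m+2$. The coefficient in Eq.~(\ref{G1}) is then $\binom{j+m+1}{m+1}\binom{2d+m+2-j}{m+1}$. This is a polynomial in $j$ of degree $2m+2$, and it vanishes at the $m+1$ nearest integers on each side of the summation range. Multiplying the sum by $(2i\sin\theta)^{m+1}$ takes the $(m+1)$th difference of the coefficients. Hence
\[
(2i\sin\theta)^{m+1}C^{2r}_{2d+1}(\cos\theta)=\sum_{|k|\le h}\Theta(k)\,e^{2ik\theta},
\]
where $\Theta$ is a polynomial of degree $m+1$. The left side vanishes to order $m+1$ at $\theta=0$. So $\Theta$ is orthogonal on $\{-h,\dots,h\}$ to all polynomials of degree at most $m$.

The polynomial $k\,w_h(k)$ has the same orthogonality and degree at most $m+1$, so it is a multiple of $\Theta$. With $\theta=\omega/2$, it follows that $dR_h/d\omega$ is a multiple of $\sin^{m+1}\theta\;C^{2r}_{2d+1}(\cos\theta)$. By Eq.~(\ref{G2}) and $R_h(0)=0$, the response $R_h$ is a multiple of $z^r\varphi_n(z)$.

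To find the factor, use the monic discrete Chebyshev polynomials $U_j$ on $\{-h,\dots,h\}$. They satisfy the classical recurrence
\[
U_{j+1}(k)=kU_j(k)-\varrho_jU_{j-1}(k),\qquad\varrho_j=\frac{j^2(n^2-j^2)}{4(4j^2-1)} .
\]
Since $w_h$ is orthogonal to $U_{2r}$ and $k^{2r}-U_{2r}(k)$ has degree at most $m+1$,
\[
\sum_kw_h(k)k^{2r}=-U_{2r}(0)=-(-1)^r\varrho_1\varrho_3\cdots\varrho_{2r-1}.
\]
Thus $R_h(\omega)\sim\varrho_1\varrho_3\cdots\varrho_{2r-1}\,\omega^{2r}/(2r)!$ as $\omega\to0$. This proves Eq.~(\ref{resp}), with
\[
c_r=\frac1{(2r)!}\prod_{j=1,3,\dots,2r-1}\frac{j^2}{4j^2-1}.
\]
The values $1/6$, $1/280$ and $1/33264$ for $m=0,2,4$ agree with the expansions in Ref.~\cite{CK}.

\section{Positivity of the integrals in Eqs.~(\ref{resp}) and (\ref{diff})}\label{appB}

We first show, by the Sturm comparison~\cite{Makai}, that for $\mu>1$
\begin{equation}\label{pos}
\mathcal Y_\mu(\theta):=\int_0^\theta Y_\mu(t)\,dt>0\qquad(0<\theta\le\pi/2).
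\end{equation}
Let $0=\theta_0<\theta_1<\dots<\theta_{d+1}=\pi/2$ be the zeros of $Y_\mu$ in $[0,\pi/2]$. The positive zeros are simple, and $Y_\mu>0$ on the first arch. Fix $1\le k\le d$, and put
\[
Y_\pm(t)=|Y_\mu(\theta_k\pm t)|,\qquad t_*=\min(\theta_{k+1}-\theta_k,\ \theta_k-\theta_{k-1}).
\]
The function $Q$ is strictly increasing on $(0,\pi/2]$. So, for $0<t<t_*$, Eq.~(\ref{G3}) gives
\[
(Y_+'Y_--Y_+Y_-')'=-\big[Q(\theta_k+t)-Q(\theta_k-t)\big]Y_+Y_-<0 .
\]
This Wronskian vanishes at $t=0$, so $Y_+/Y_-$ decreases strictly from its initial value $1$. Hence $Y_+<Y_-$ on $(0,t_*)$. One of the two functions vanishes at $t_*$, so $Y_+$ does, and $t_*=\theta_{k+1}-\theta_k$. Each arch therefore has a smaller area than the preceding one. The arches alternate in sign, which proves Eq.~(\ref{pos}).

Now substitute $x=\sin^2t$ and $z=\sin^2\theta$, and use Eq.~(\ref{G2}). The integral in Eq.~(\ref{diff}) becomes a positive multiple of $\mathcal Y_{2r+1}(\theta)$. The integral in Eq.~(\ref{resp}) becomes a positive multiple of
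\[
\int_0^\theta\frac{Y_{2r}(t)}{\sin t}\,dt=\frac{\mathcal Y_{2r}(\theta)}{\sin\theta}+\int_0^\theta\frac{\mathcal Y_{2r}(t)\cos t}{\sin^2t}\,dt>0 .
\]

\section{Derivation of Eqs.~(\ref{Hbound}) and (\ref{Ebound})}\label{appC}

We use the Leibniz rule
\begin{equation}\label{leib}
\Delta_\ell^j(X_hY_h)=\sum_{l=0}^j\binom jl\,(\Delta_\ell^lX_h)\,(\Delta_\ell^{j-l}Y_{h+l\ell}).
\end{equation}
All frequencies below have imaginary part at most $4/N$ in modulus, so all the exponentials that occur are bounded.

\paragraph{Dependence of the response on the window.}
Write $w_h(k)=h^{-1}\sum_{j\le m}x_j(h)(k/h)^j$. The conditions defining $w_h$ form a linear system for the $x_j(h)$, with matrix $h^{-1}\sum_{|k|\le h}(k/h)^{j+l}$. Its entries are rational in $h$ and tend to those of the invertible Gram matrix $\int_{-1}^1x^{j+l}dx$. So the $x_j(h)$ are rational functions that stay bounded as $h\to\infty$. In particular, $\sum_k|w_h(k)|\le C$.

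Let $\omega\in\Omega$ with $N|\omega|\ge1$, and put $\zeta=e^{i\omega}$. With $\Delta$ acting on $k$, define
\[
\Phi_h(k)=\sum_{j=0}^m\frac{(-\zeta)^j}{(\zeta-1)^{j+1}}\,\Delta^jw_h(k).
\]
Then $\zeta^{k+1}\Phi_h(k+1)-\zeta^k\Phi_h(k)=\zeta^kw_h(k)$, and so
\[
H_h(\omega)=\zeta^{h+1}\Phi_h(h+1)-\zeta^{-h}\Phi_h(-h).
\]
The values of $\Delta^jw_h$ at $h+1$ and $-h$ are rational functions of $h$ of size $O(h^{-j-1})$. Each derivative in $h$ gains a further factor $1/h$. Since $|\zeta-1|\ge c|\omega|$, the differences of order $l$ and step $\ell$ of $\Phi_h(h+1)$ and $\Phi_h(-h)$ are $O(\delta^l/\lambda)$. Those of $\zeta^{\pm h}$ are $O(\tau^l)$. Equation~(\ref{leib}) and $\delta\le\tau$ give Eq.~(\ref{Hbound}) for $N|\omega|\ge1$. In the disc $N|\omega|<1$ it follows from the maximum modulus principle, because there $1\le\lambda\le2$ and $\delta\le\tau\le2\delta$.

\paragraph{The remainder in Eq.~(\ref{split}).}
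Let $|\omega'|\le|\omega|$ and $\eta=\omega+\omega'$. Write $R,H,\lambda,\tau$ for the quantities at $\omega$, and $R',H',\lambda',\tau'$ for those at $\omega'$. With $D_h=\sum_{t=h+1}^{N-h}e^{i\eta t}$,
\begin{align}
E_h(e_\omega,e_{\omega'})=\Delta_\ell^K(RR'D_h)&+e^{i\eta(h+1)}\big[R'\psi(\omega)+R\psi(\omega')\big]\nonumber\\
&+e^{i\eta(N-h)}\big[R'\psi(-\omega)+R\psi(-\omega')\big].\label{Eexp}
\end{align}
Increasing $h$ by $\ell$ removes $\ell$ terms at each end of $D_h$. Therefore
\begin{equation}\label{D1}
\Delta_\ell^KD_h=-e^{i\eta(h+1)}\psi(\eta)-e^{i\eta(N-h)}\psi(-\eta),\qquad|\Delta_\ell^jD_h|\le C\ell\tau^{j-1}\quad(j\ge1).
\end{equation}
The distance from $\eta$ to $2\pi\mathbb Z$ is at least $|\omega|-|\omega'|$. Summing the geometric series, and using $(\lambda'-1)(\lambda-\lambda')\ge0$, we find
\begin{equation}\label{D2}
|D_h|\le\frac{CN}{1+\lambda-\lambda'}\le\frac{CN\lambda'}\lambda .
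\end{equation}
Equations~(\ref{Hbound}) and (\ref{leib}) give $|R|,|R'|\le C$, and $|\Delta_\ell^l(RR')|\le C\delta\tau^{l-1}$ for $l\ge1$.

Expand $\Delta_\ell^K(RR'D_h)$ by Eq.~(\ref{leib}), with $l$ differences falling on $RR'$. By Eq.~(\ref{D1}), each term with $1\le l<K$ is at most $C\ell\delta\tau^{K-2}\le C\ell\tau'\tau^{K-2}$ in modulus. By Eq.~(\ref{D2}) and $\tau/\lambda\le\tau'/\lambda'$, the term $l=K$ is at most
\[
C\ell\,\tau^{K-1}\lambda'/\lambda\le C\ell\,\tau'\tau^{K-2}.
\]

The term $l=0$ combines with the two brackets of Eq.~(\ref{Eexp}). The resulting coefficient of $-e^{i\eta(h+1)}$ is
\[
RR'\big[\psi(\omega+\omega')-\psi(\omega)\big]-HR'\psi(\omega)-R\psi(\omega').
\]
On the segment from $\omega$ to $\omega+\omega'$ we have $|\psi|\le C\ell\tau^{K-1}$ and $|d\psi/d\omega|\le C\ell^2\tau^{K-2}$. The three terms are therefore bounded, respectively, by
\[
C\ell\,\tau^{K-2}\min(1,\ell|\omega'|),\qquad C\ell\,\tau^{K-1}/\lambda,\qquad C\ell\,\tau'^{K-1}.
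\]
Each is at most $C\ell\tau'\tau^{K-2}$, because $\min(1,\ell|\omega'|)\le\tau'$ and $\tau/\lambda\le\delta\le\tau'\le\tau$. The coefficient of $-e^{i\eta(N-h)}$ is treated in the same way, with both frequencies reversed. This proves Eq.~(\ref{Ebound}).

\end{document}
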